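# A Closed-Form Value Function for Acyclic TCP-Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Brafman, Domshlak and Kogan showed that every acyclic TCP-net over finite domains is consistent with a generalized additive value function that has one factor per TCP-family. We give a short, self-contained proof by writing such a function down. It is verified with one lemma about paths and one inequality. Acyclicity here takes into account the dependence of conditional importance on its selector variables. The original wording does not mention this dependence, and we show that the statement is false if it is ignored.

## 1 INTRODUCTION

A system that helps people choose from a catalogue has to work with two descriptions of preference. Its users supply qualitative statements: which value of an attribute they like, or which of two attributes matters more. Its sorting routines need a number for each item. CP-nets [3] and TCP-nets [4, 7] organize the statements, and generalized additive (GA) functions [1] store the numbers compactly.

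The main representation theorem of Brafman, Domshlak and Kogan [6, Theorem 7] connects the two: an acyclic TCP-net has a consistent value function in which each term involves only a variable, its parents, and the selectors of its conditional importance relations. Their development passes through three classes of networks. For each class, consistency is expressed as a system of linear inequalities, which is then shown to be solvable.

This paper proves the theorem directly (Section 3). For $n$ variables with at most $d$ values each, the function is

$$v(o)=\sum_X (nd)^{h_X(o)}\,r_X(o).$$

Here $r_X(o)$ is the rank of the value of $X$ in its preference table. The exponent $h_X(o)$ is the length of a longest path out of $X$ whose *first* arc is in force at the outcome $o$. Because only the first arc is constrained, $h_X$ depends only on the selectors of $X$. The proof uses no linear system and no induction on the network, and it treats all kinds of arcs and preference statements together. Section 4 contains two supplements that the proof does not need: a polynomial-time construction for explicitly listed tables, and an example showing that selectors must be counted in the definition of acyclicity even for consistent networks.

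Multiplying local ranks by weights that let a variable outweigh its dependents is an existing idea. Domshlak, Rossi, Venable and Walsh [8] use it for acyclic CP-nets, following a dominance condition in [2], and it underlies the CP-net case of [6]. Related scores appear in [9] for CP-nets and in [10] for TCP-nets. Numbering a directed acyclic graph by longest paths is folklore. The ingredient we add is the first-arc rule of Definition 2. The proofs of [6] were placed in an online appendix, and a journal treatment followed [5]. We could not consult these two texts or the full text of [10], so our comparison is with the argument as outlined in [6].

## 2 FORMAL BACKGROUND

### 2.1 TCP-NETS AND ACYCLICITY

Let $\mathbf X$ be a set of $n$ variables with finite domains $\mathcal D(X)$ of size at most $d$. An *outcome* $o$ assigns a value $o[X]$ to each variable. A TCP-net $N$ has three kinds of arcs, each joining two distinct variables.

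1. Directed *cp-arcs* enter $X$ from its parents $\mathbf U_X$. For each assignment to $\mathbf U_X$, the conditional preference table (CPT) of $X$ gives a strict partial order on $\mathcal D(X)$. We write $\succ^X_o$ for the order selected by $o$.
2. A directed *i-arc* from $X$ to $Y$ says that $X$ is more important than $Y$.
3. An undirected *ci-arc* $\gamma=(X,Y)$ has a selector set $\mathbf S_\gamma\subseteq\mathbf X\setminus\{X,Y\}$. For each assignment to $\mathbf S_\gamma$, its conditional importance table (CIT) names at most one of $X,Y$ as the more important.

We write $X\rhd_o Y$ if an i-arc, or a CIT row selected by $o$, makes $X$ more important than $Y$. Let $\mathbf S_X$ be the union of the selector sets of the ci-arcs at $X$. The *CP-family* of $X$ is $\mathbf F_X=\{X\}\cup\mathbf U_X$, and its *TCP-family* is $\mathbf F^\star_X=\mathbf F_X\cup\mathbf S_X$.

A move from $o$ to $o'$ is an *improving flip at $X$* if $o'[X]\succ^X_o o[X]$ and no other variable changes, except possibly one variable $Y$ with $X\rhd_o Y$. A total ranking of the outcomes *satisfies* $N$ if it places $o'$ above $o$ for every improving flip. The net is *consistent* if such a ranking exists, and $N\models o'\succ o$ means that every such ranking places $o'$ above $o$.

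The *dependency graph* $N^\star$ [7] is obtained from $N$ by adding a directed *selector arc* from $Z$ to $X$ whenever $Z\in\mathbf S_X$.

**Definition 1** $N$ is *acyclic* if every cycle in the undirected graph underlying $N^\star$ traverses some directed arc forwards and some directed arc backwards. Two distinct arcs with the same endpoints count as a cycle.

This is the cycle condition of [6], with the selector arcs made explicit. They cannot be left out. Take binary variables $X,Y,Z$, where $X$ and $Y$ prefer 1, and $Z$ prefers to differ from its parent $X$. Add a ci-arc on which $X$ is more important than $Y$ if $Z=1$, and less important if $Z=0$. Without selector arcs the graph is a path. Yet the improving flips

$$011\to101\to100\to010\to011$$

on $(X,Y,Z)$ form a cycle, so no function increases along all of them.

### 2.2 VALUE FUNCTIONS

A real function $v$ on outcomes is *consistent with $N$* if $v(o')>v(o)$ whenever $N\models o'\succ o$. The net is *GA-decomposable over its TCP-families* if some consistent $v$ has the form $\sum_X\phi^X$, where $\phi^X(o)$ depends only on $o[\mathbf F^\star_X]$.

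To prove $v$ consistent, it suffices to show that it strictly increases along every improving flip. Indeed, sorting the outcomes by $v$ then gives a ranking that satisfies $N$, however ties are broken. If $v(o')\le v(o)$, one of these rankings does not place $o'$ above $o$, so $N\not\models o'\succ o$.

## 3 GA-DECOMPOSITION IN CLOSED FORM

Fix an acyclic TCP-net $N$. For each outcome $o$, let $G_o$ be the directed graph on $\mathbf X$ in which

$$X\to Y\quad\text{iff}\quad X\in\mathbf U_Y\cup\mathbf S_Y\ \text{ or }\ X\rhd_o Y.$$

Orienting ci-arcs by an assignment in this way goes back to [4, 7]. Let $G$ be the union of all the graphs $G_o$. Paths and cycles in these graphs are directed and do not repeat vertices, and their length is their number of arcs. We use acyclicity only through the following property.

> **(A)** $G$ has no cycle of length three or more, and no $G_o$ has a cycle of length two.

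To see this, note that the arcs of either kind of cycle would come from distinct arcs of $N^\star$. For length two, this is because a ci-arc has at most one direction at $o$. We would thus obtain a cycle of $N^\star$ that traverses no directed arc backwards, contrary to Definition 1.

### 3.1 LOCAL HEIGHTS

We want to give the variables heights that decrease along the arcs of $G_o$. The length of a longest path from $X$ in $G_o$ has this property, but it can depend on selectors far outside $\mathbf F^\star_X$. We therefore consult $o$ for the first step only.

**Definition 2** The *height* $h_X(o)$ is the greatest length of a path in $G$ that starts at $X$ and whose first arc, if it has one, belongs to $G_o$.

**Lemma 1** *The height $h_X(o)$ depends only on $o[\mathbf S_X]$. If $X\to Y$ is an arc of $G_o$, then $h_X(o)>h_Y(o)$.*

**Proof.** The graph $G$ is fixed, and the arcs leaving $X$ in $G_o$ are determined by $o[\mathbf S_X]$. This gives the first claim.

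For the second, take a path $P$ from $Y$ that attains $h_Y(o)$. If $P$ visited $X$, its segment from $Y$ to $X$ would form a cycle with $X\to Y$. This cycle would either have length at least three or consist of two arcs of $G_o$, contradicting (A). Hence $X\to Y$ followed by $P$ is a path, and $h_X(o)\ge h_Y(o)+1$. ∎

For example, consider just two ci-arcs, $(X_1,X_2)$ and $(X_2,X_3)$, each of which can be turned either way by its own separate selector. Then $X_1$ has height 2 when it is more important than $X_2$, and height 0 otherwise. The same holds for $X_3$. The variable $X_2$ has height 1 when it is more important than some neighbor, and height 0 otherwise. Neither end of the chain needs to know the selector at the other end.

### 3.2 THE REPRESENTATION THEOREM

Let $r_X(o)$ be the number of values $x\in\mathcal D(X)$ with $o[X]\succ^X_o x$. It lies in $\{0,\dots,d-1\}$ and depends only on $o[\mathbf F_X]$. Within a fixed CPT row, a better value has a strictly larger rank, by transitivity and irreflexivity.

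**Theorem 2** *Every TCP-net over finite domains that is acyclic in the sense of Definition 1 is GA-decomposable over its TCP-families. Specifically, with $\beta=nd$, a consistent value function is*

$$v=\sum_{X\in\mathbf X}\phi^X,\qquad \phi^X(o)=\beta^{h_X(o)}\,r_X(o).$$

**Proof.** By Lemma 1, $\phi^X(o)$ depends only on $o[\mathbf F^\star_X]$.

Consider an improving flip at $X$ from $o$ to $o'$, and put $h=h_X(o)$. If the flip changes a second variable $Y$, then $X\to Y$ is in $G_o$, so $h_Y(o)<h$. Thus $X$ is the only changed variable whose height at $o$ is at least $h$. We now examine each term $\phi^Z$.

- Suppose $h_Z(o)\ge h$. By Lemma 1, all variables in $\mathbf U_Z\cup\mathbf S_Z$ have height greater than $h$ at $o$, so none of them changes. Hence $Z$ keeps its height and its CPT row. If $Z\ne X$, it also keeps its value, and $\phi^Z$ is unchanged. If $Z=X$, its rank rises, and $\phi^X$ gains at least $\beta^h$.
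- Suppose $h_Z(o)<h$. Since $\phi^Z(o')\ge0$, this term loses at most $\phi^Z(o)\le(d-1)\beta^{h-1}$.

Summing over $Z$ gives

$$v(o')-v(o)\ \ge\ \beta^h-(n-1)(d-1)\beta^{h-1}\ >\ 0.$$

By Section 2.2, $v$ is consistent with $N$. ∎

Without ci-arcs we have $\mathbf F^\star_X=\mathbf F_X$. The other two representation theorems of [6], for acyclic CP-nets and for acyclic TCP-nets with no ci-arcs, are therefore special cases.

## 4 COMPUTATION AND SCOPE

### 4.1 CONSTRUCTING THE FUNCTION

A TCP-family can be large when many ci-arcs meet at one variable. Replacing the maximum in Definition 2 by a sum splits it into smaller factors.

**Corollary 3** *An acyclic TCP-net has a consistent GA value function whose factors are the sets $\mathbf F_X$ and the sets $\mathbf F_X\cup\mathbf S_\gamma$, where $\gamma$ is a ci-arc at $X$. If the domains and all rows of the CPTs and CITs are listed explicitly, this function can be constructed in polynomial time.*

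**Proof.** For an arc $e$ of $G$, let $\ell(e)$ be the greatest length of a path in $G$ that begins with $e$. Take $\beta=n^2d$ and replace the weight $\beta^{h_X(o)}$ by

$$w_X(o)=1+\sum_{e\text{ leaves }X\text{ in }G_o}\beta^{\ell(e)}.$$

This weight depends only on $o[\mathbf S_X]$ and lies between $\beta^{h_X(o)}$ and $n\beta^{h_X(o)}$. The proof of Theorem 2 now gives a gain of at least $\beta^h-n(n-1)(d-1)\beta^{h-1}>0$ on every flip. Whether $X\to Y$ lies in $G_o$ depends at most on the selectors of the ci-arc $(X,Y)$. Expanding $\sum_X w_Xr_X$ therefore gives the stated factors.

The graph $G$ can be read off the arcs and tables of $N$. For each of its arcs,

$$\ell(X\to Y)=1+\max\{\ell(Y\to Z): Y\to Z\text{ in }G,\ Z\ne X\},$$

where $\max\emptyset=0$. This holds because, by (A), a path beginning with such an arc $Y\to Z$ cannot visit $X$. The recursion is well founded since $\ell$ decreases, and with memoization it takes $O(n^3)$ steps. Each factor table has at most $d$ entries per CPT row, or per pair of a CPT row and a CIT row. Each entry is an integer of $O(n\log(nd))$ bits. ∎

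### 4.2 THE ROLE OF SELECTOR ARCS

The example in Section 2.1 is inconsistent. One might hope to leave selector arcs out of Definition 1 by assuming consistency, or by separately forbidding cycles among the directed arcs of $N^\star$. Even both assumptions together are not enough.

**Proposition 4** *There is a consistent TCP-net $N$ that is not GA-decomposable over its TCP-families, although its own arcs form a tree and the directed arcs of $N^\star$ form no directed cycle.*

**Proof.** Let $Y$ range over $\{0,1,2\}$, and let $X,W,A,B,Z,C$ be binary. The preferences are as follows.

- $X,Y,W,C$ have no parents and prefer larger values.
- $A$ prefers to equal its parent $W$, and $Z$ prefers to equal its parent $B$.
- $B$ has parents $A$ and $C$. It prefers to equal $A$ if $C=0$, and prefers 1 if $C=1$.
- On the ci-arc $(X,Y)$, the more important variable is $X$ if $Z=1$, and $Y$ if $Z=0$.
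- On the ci-arc $(Y,W)$, the more important variable is $Y$ if $C=1$, and $W$ if $C=0$.

The arcs of $N$ form the path $X,Y,W,A,B,Z$ with $C$ attached to $B$. All directed arcs of $N^\star$ go forwards in the order $C,W,A,B,Z,X,Y$.

To prove consistency, fix $C$. Then $(Y,W)$ becomes an i-arc, and for $C=1$ the arc from $A$ to $B$ can be deleted. In the resulting dependency graph, all directed arcs go strictly forwards in the order $W,A,B,Z,\{X,Y\}$ if $C=0$, and in the order $B,Z,\{X,Y\},W,A$ if $C=1$. The only undirected arc is $(X,Y)$. Both restricted nets are therefore acyclic, and Theorem 2 gives a satisfying ranking for each. Placing all outcomes with $C=1$ above those with $C=0$ gives a ranking that satisfies $N$.

Now suppose that $v=\sum_{V\in\mathbf X}\phi^V$ is consistent and has the TCP-families as factors. Define $g(X,Y,W,A,B,Z)$ by the same sum, evaluating $\phi^B$ at $C=0$ and every other term at $C=1$. Consider the closed sequence

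$$\begin{aligned}
101111&\to110111\to110011\to110001\to110000\to020000\\
&\to021000\to021100\to021110\to021111\to101111.
\end{aligned}$$

A step that changes $A$ or $B$ is an improving flip when $C=0$. It affects only $\phi^A,\phi^B,\phi^Z$, and of these only $\phi^B$ involves $C$. So $g$ changes exactly as $v$ does at $C=0$.

Every other step is an improving flip when $C=1$ and leaves $\phi^B$ unchanged. So $g$ changes exactly as $v$ does at $C=1$.

Hence $g$ strictly increases at every step of a closed sequence, which is impossible. ∎

## 5 CONCLUSION

The representation theorem for acyclic TCP-nets rests on one fact about graphs. Under (A), each variable can compute a height from its own selectors, and these heights decrease along every arc that is in force. Exponential weights then give the value function. The linear systems of [6] remain useful when further constraints, such as user feedback, have to be met, but existence does not require them.

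The proof of Theorem 2 applies to any integer heights with the two properties in Lemma 1. It would be interesting to characterize the TCP-nets outside the acyclic class that admit such heights.
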